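# Preconditioned spectral gradient method: convergence at stationary points of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luengo, Raydan, Glunt and Hayden proved that their nonmonotone preconditioned spectral gradient method converges if the initial level set is bounded and contains finitely many stationary points. Later work on nonmonotone methods replaces finiteness by a Kurdyka–Łojasiewicz inequality. We keep the bounded level set and show that a rank condition on finitely many derivatives, at a single limit point, is enough. The condition is that, for some $\mu$, the objective is $C^{\mu+1}$ near the point and its restriction to some hypersurface has multiplicity (Milnor number) at most $\mu$ there. The point need not be isolated, and the Kurdyka–Łojasiewicz inequality may fail at it. If the objective is also $C^\infty$ near the point, the gradient norms are summable and the iterates have finite length. Among $C^\infty$ functions whose Hessian has nullity at most two, the condition describes exactly the Taylor series that force convergence for all preconditioners.

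**Keywords:** spectral gradient method, preconditioning, nonmonotone line search, Kurdyka–Łojasiewicz inequality, Milnor number

**AMS subject classification:** 65K05, 90C26, 58K05, 14P10

## 1. Introduction

Our subject is the convergence of the iterates of the Preconditioned Spectral Gradient (PSG) method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $n\ge2$ and $f$ has a continuous gradient $g$.

The method combines the steplength of Barzilai and Borwein [4] with a preconditioner that may change at every iteration. As in Raydan [22], it is globalized by the nonmonotone line search of Grippo, Lampariello and Lucidi [8]. Luengo et al. [15, theorem 3.1] analyze its robust version with no hypothesis on the preconditioners. If the initial level set is bounded, all limit points are stationary and none is a local maximizer. If that set contains only finitely many stationary points, the whole sequence converges.

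For nonconvex problems, the usual substitute for finiteness is the Kurdyka–Łojasiewicz (KL) inequality [12,14]. It was applied to monotone methods in [1,3]. For the line search of [8], it was used by Qian and Pan [20], Qian et al. [21] and Liu et al. [13]. Most recently, Jia and Wang [10] proved convergence of nonmonotone proximal gradient methods from a locally Lipschitz gradient and the KL inequality at one limit point. These works also treat nonsmooth terms and convergence rates, which we do not pursue.

The KL inequality holds for analytic functions, but it can fail for $C^\infty$ functions. It fails, for instance, whenever stationary points with higher values accumulate at the point in question. For autonomous gradient-like dynamical systems, Hale and Raugel [9] obtained convergence without it when the linearization has at most one degenerate direction. With two degenerate directions there are spiral counterexamples [1,18].

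In this work we allow any number of degenerate directions. A stationary point is called *of finite type* if, for some $\mu$, the function $f$ is $C^{\mu+1}$ nearby and its restriction to some hypersurface has multiplicity at most $\mu$ there (section 3). For a bounded level set, any memory and any preconditioners, we prove the following.

- If one limit point is of finite type, the PSG sequence converges. Hence the finiteness hypothesis of [15] is needed only for the stationary points that are *not* of finite type.
- If $f$ is also $C^\infty$ near that point, then $\sum_k\|g(x_k)\|<\infty$, and the sequence has finite length.
- For $C^\infty$ functions with Hessian of nullity at most two, no weaker condition on the Taylor series at a limit point guarantees convergence. When $n=2$, the only Taylor series that permit divergence are the constant ones.

To our knowledge, the first two statements are new in this generality even for monotone gradient descent. The second is the harder one. Its proof combines Yomdin's method for near-critical values [23,24] with the theorem of Parusiński and Rainer [19] on roots of polynomials.

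Section 2 recalls the algorithm and proves convergence under an integral condition that is weaker than the KL inequality, but hard to verify directly. Section 3 replaces it by the finite type condition. Section 4 gives examples and the sharpness result.

## 2. Basic convergence result

We write $g_k=g(x_k)$, use the Euclidean norm, and set

$$F_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}).$$

The robust algorithm of [15] can be condensed as follows.

**Global PSG algorithm.** The data are $x_0$, an integer $M\ge0$, and numbers $\gamma,\varepsilon\in(0,1)$, $\delta>0$, $0<\sigma_1<\sigma_2<1$, $\alpha_0\in[\varepsilon,1/\varepsilon]$. Start with $z_0=-g_0$ and repeat for $k=0,1,\dots$

*Step 1:* Stop if $g_k=0$.

*Step 2:* Starting from $\lambda=1/\alpha_k$, multiply $\lambda$ by factors in $[\sigma_1,\sigma_2]$ until

$$f(x_k+\lambda z_k)\le F_k+\gamma\lambda z_k^Tg_k. \tag{2}$$

Call the result $\lambda_k$ and put $x_{k+1}=x_k+\lambda_kz_k$.

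*Step 3:* Compute $\alpha_{k+1}=-z_k^T(g_{k+1}-g_k)/(\lambda_kz_k^Tg_k)$. Replace it by $\delta$ if it lies outside $(\varepsilon,1/\varepsilon)$.

*Step 4:* If the preconditioner is off, put $z_{k+1}=-g_{k+1}$. If it is on, choose $G_{k+1}$, solve $G_{k+1}z=-g_{k+1}$, and let $z_{k+1}$ be the first of $z$, $-z$, $-g_{k+1}$ for which

$$z_{k+1}^Tg_{k+1}\le-\varepsilon\max\{\|g_{k+1}\|^2,\|z_{k+1}\|^2\}. \tag{3}$$

A test supplied by the user turns the preconditioner on, and rejection of $z$ turns it off. We assume nothing about this test or about the matrices $G_k$.

Every direction satisfies (3), so $\|z_k\|\le\|g_k\|/\varepsilon$. The first trial step lies between $\lambda_{\min}=\min\{\varepsilon,1/\delta\}$ and $\lambda_{\max}=\max\{1/\varepsilon,1/\delta\}$. Thus every trial point of iteration $k$ is within $b\|g_k\|$ of $x_k$, where $b=\lambda_{\max}/\varepsilon$.

In sections 2 and 3 we assume that $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded and that the algorithm does not stop. The set of limit points of $\{x_k\}$ is denoted by $\Lambda$.

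Let $k_i$ maximize $f(x_k)$ over the block $i(M+1)\le k\le i(M+1)+M$, and put

$$\hat x_i=x_{k_i},\qquad R_i=f(\hat x_i),\qquad e_i=\|g(\hat x_i)\|>0.$$

The first lemma collects known facts.

**Lemma 2.1.** We have $g_k\to0$. The set $\Lambda$ is nonempty, compact and connected, and it is also the set of limit points of $\{\hat x_i\}$. The sequence $\{R_i\}$ is nonincreasing, and its limit $f^*$ is the value of $f$ at every point of $\Lambda$.

*Proof.* By [15, theorem 3.1(i)], the iterates stay in the compact set $\Omega$ and all limit points are stationary. Hence $g_k\to0$ and $x_{k+1}-x_k\to0$. A bounded sequence whose steps tend to zero has a connected limit set [17]. The diameters of the blocks of iterates tend to zero, so $\{\hat x_i\}$ has the same limit points. Finally, $F_k$ is nonincreasing by (2), and $R_i=F_{i(M+1)+M}$. □

For a bounded open set $U$ define

$$\psi_U(v)=\sup\{1/\|g(x)\|:\ x\in U,\ f(x)=v,\ g(x)\ne0\},$$

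with $\sup\emptyset=0$. This function is lower semicontinuous, because $f$ is an open map near nonstationary points. We call a stationary point $\bar x$ *integrable* if it has such a neighborhood $U$ with

$$\int_{f(\bar x)}^\infty\psi_U(v)\,dv<\infty. \tag{4}$$

The property is invariant under smooth changes of coordinates, which alter $\|g\|$ by locally bounded factors.

The KL inequality asks that $\varphi'(f(x)-f(\bar x))\|g(x)\|\ge1$ for $x$ near $\bar x$ with $f(x)>f(\bar x)$, where $\varphi$ is continuous, concave and increasing, with $\varphi(0)=0$. It gives $\psi_U(v)\le\varphi'(v-f(\bar x))$, and therefore (4). Integrals of this kind appear in Kurdyka [12] and Bolte et al. [6]. What matters here is that (4) requires no concavity and allows stationary values to accumulate at $f(\bar x)$.

The next proof uses decrease over blocks, as in [10,21], and the summation argument of [3].

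**Theorem 2.1.** Suppose that some $\bar x\in\Lambda$ is integrable and that $g$ is Lipschitz near $\bar x$. Then $\sum_k\|g_k\|<\infty$, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k\to\bar x$.

*Proof.* Choose a ball $B(\bar x,2r)\subset U$ on which $g$ has a Lipschitz constant $L>0$. Since $g_k\to0$, there is $i_0$ with the following property. If $i\ge i_0$ and $\hat x_i\in B(\bar x,r)$, then $B(\bar x,2r)$ contains all points within $e_i/(2L)$ of $\hat x_i$, and all points within $b\|g_k\|$ of $x_k$ for $k_i\le k\le k_{i+1}$. Fix such an $i$, and let $k_i\le k<k_{i+1}$.

By (3), each trial step satisfies

$$f(x_k+\lambda z_k)\le f(x_k)+\Bigl(1-\frac{L\lambda}{2\varepsilon}\Bigr)\lambda z_k^Tg_k .$$

It is therefore accepted if $\lambda\le2(1-\gamma)\varepsilon/L$. Put

$$a=\gamma\varepsilon\min\{\lambda_{\min},\,2\sigma_1(1-\gamma)\varepsilon/L\},\qquad \rho=1+Lb.$$

Then $f(x_{k+1})\le F_k-a\|g_k\|^2$ and $\|g_{k+1}\|\le\rho\|g_k\|$. We also have $F_{k_{i+1}-1}\le R_i$ and $k_{i+1}-k_i\le2M+1$. With $S=1+\rho+\dots+\rho^{2M}$, it follows that

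$$R_i-R_{i+1}\ge a\rho^{-2}e_{i+1}^2,\qquad e_{i+1}\le\rho^{2M+1}e_i,\qquad \sum_{k=k_i}^{k_{i+1}-1}\|g_k\|\le Se_i. \tag{5}$$

Let $c=\min\{a/(2\rho^2),\,1/(2L\rho^{4M+2})\}$ and $\tau=ce_{i+1}^2/e_i$, so that $\tau\le e_i/(2L)$. Consider the segment of length $\tau$ leaving $\hat x_i$ in the direction $-g(\hat x_i)$. Along it, both $\|g\|$ and the rate of decrease of $f$ lie in $[e_i/2,3e_i/2]$.

The values of $f$ on the segment thus fill an interval with upper end $R_i$ and length between $\tau e_i/2$ and $3\tau e_i/2$. By (5), this interval is contained in $[R_{i+1},R_i]$. On it, $\psi_U\ge2/(3e_i)$. Hence

$$\int_{R_{i+1}}^{R_i}\psi_U\ \ge\ \frac\tau3\ \ge\ \frac c3\,(2e_{i+1}-e_i).$$

If $p\ge i_0$ and $\hat x_p,\dots,\hat x_q\in B(\bar x,r)$, summation gives

$$\sum_{i=p}^qe_i\le E_p:=2e_p+\frac3c\int_{f^*}^{R_p}\psi_U. \tag{6}$$

By (4) and lemma 2.1, $E_p\to0$. We can therefore choose $p\ge i_0$ with $\|\hat x_p-\bar x\|+bSE_p<r$. Since $\|\hat x_{i+1}-\hat x_i\|\le bSe_i$, inequality (6) places $\hat x_{q+1}$ in $B(\bar x,r)$ too. By induction, (6) holds for all $q\ge p$. Now (5) gives $\sum_k\|g_k\|<\infty$, and the other assertions follow. □

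Like the KL inequality, condition (4) concerns a whole neighborhood of a point that is unknown in advance. We next derive convergence from a condition on derivatives at the point itself.

## 3. Stationary points of finite type

Put $d=n-1$ and let $\mu\ge1$ be an integer. Let $\mathfrak m$ be the ideal generated by $y_1,\dots,y_d$, and let $A_\mu=\mathbb R[y_1,\dots,y_d]/\mathfrak m^{\mu+1}$ be the algebra of polynomials truncated after degree $\mu$.

Suppose that $h$ is $C^{\mu+1}$ near $y^*\in\mathbb R^d$. Let $\mathcal J\subset A_\mu$ be the ideal generated by the Taylor polynomials of degree $\mu$ of the functions $y\mapsto\partial_ih(y^*+y)$. We say that $h$ has *multiplicity at most $\mu$* at $y^*$ if

$$\dim A_\mu/\mathcal J\le\mu. \tag{7}$$

For $C^\infty$ functions, this is the usual condition that the Milnor number is at most $\mu$; see [2].

**Definition.** A stationary point $\bar x$ is *of finite type* if there are an integer $\mu\ge1$ and $C^\infty$ local coordinates $(y,t)\in\mathbb R^d\times\mathbb R$, centered at $\bar x$, such that $f$ is $C^{\mu+1}$ near $\bar x$ and $f(\cdot,0)$ has multiplicity at most $\mu$ at $0$.

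**Remarks.**

(i) Condition (7) is a lower bound on the rank of a matrix formed from derivatives of order at most $\mu+1$. It persists under small changes of these derivatives. In particular, it holds for $f(\cdot,t)$ at $y$ whenever $(y,t)$ is near $0$.

(ii) For $\mu=1$, the condition says that the Hessian of $f(\cdot,0)$ is nonsingular. For larger $\mu$, the Hessian of $f$ may be zero.

(iii) Apart from smoothness, nothing is required of the dependence on $t$.

We start with a standard consequence of (7).

**Lemma 3.1.** Let $h$ have multiplicity at most $\mu$ at a stationary point $y^*$. Then $y^*$ is an isolated stationary point of $h$, and there are $C,\theta>0$ such that $|h(y)-h(y^*)|\le C\|\nabla h(y)\|^{1+\theta}$ near $y^*$.

*Proof.* Assume $y^*=0$ and $h(0)=0$. The ideals $\mathcal J+\mathfrak m^j$, $0\le j\le\mu+1$, decrease from $A_\mu$ to $\mathcal J$. By (7), two consecutive ones coincide, so $\mathfrak m^j\subset\mathcal J+\mathfrak m^{j+1}$ for some $j\le\mu$. Multiplication by $\mathfrak m^{\mu-j}$ gives

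$$\mathfrak m^\mu\subset\mathcal J\quad\text{in }A_\mu. \tag{8}$$

Each monomial of degree $\mu$ therefore equals $\sum_iq_i\partial_ih+o(\|y\|^\mu)$, with polynomials $q_i$. Hence $\|y\|^\mu\le C\|\nabla h(y)\|$ near $0$, which proves the first assertion.

Let $P$ be the Taylor polynomial of $h$ of degree $\mu+1$. The last bound gives $\|\nabla P\|\le2\|\nabla h\|$ and $|h-P|\le C\|\nabla h\|^{1+1/\mu}$ near $0$. Łojasiewicz's inequality [14] gives $|P|\le C\|\nabla P\|^{1+\theta'}$ near $0$ for some $\theta'>0$. Take $\theta=\min\{\theta',1/\mu\}$. □

The next lemma shows that such inequalities are useful even if they hold only on the slices $t=\text{const}$, with no uniformity in $t$. The idea of passing to a better point of a nontrivial limit set goes back to [9].

**Lemma 3.2.** Let $B$ be a closed ball in $C^\infty$ local coordinates $(y,t)$, and let $g$ be Lipschitz near $B$. Suppose that for each stationary point $(y^*,t)\in B$ of $f$ there are $C,\theta>0$, depending on the point, such that

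$$|f(y,t)-f(y^*,t)|\le C\|g(y,t)\|^{1+\theta}\quad\text{for }y\text{ near }y^*. \tag{9}$$

Then $t$ is constant on every connected subset $K$ of $\Lambda\cap\operatorname{int}B$.

*Proof.* Otherwise, the values of $t$ on $K$ contain a compact interval $I$ of positive length. For each positive integer $N$, let $I_N$ be the set of $t\in I$ for which no point $(y,t)\in\operatorname{int}B$ satisfies

$$\|g\|<1/N,\qquad N\|g\|^{1+1/N}<|f-f^*|<1/N. \tag{10}$$

The inequalities are strict, so $I_N$ is closed.

The sets $I_N$ cover $I$. Indeed, suppose that for a fixed $t$ there are points $(y_N,t)\in B$ satisfying (10) for every $N$. A subsequence converges to a stationary point $(y^*,t)\in B$ with value $f^*$. For large $N$ in that subsequence, (10) contradicts (9).

By Baire's theorem, some $I_N$ contains an open interval. Choose $\tilde x\in K$ whose coordinate $t$ lies in that interval. Since $g(\tilde x)=0$ and $f(\tilde x)=f^*$, we have $|f-f^*|\le N\|g\|^{1+1/N}$ on a full neighborhood $U$ of $\tilde x$. Hence

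$$\psi_U(v)\le\bigl(N/(v-f^*)\bigr)^{N/(N+1)}\qquad(v>f^*).$$

As $\psi_U$ vanishes outside the bounded set $f(U)$, the point $\tilde x$ is integrable. Theorem 2.1 gives $\Lambda=\{\tilde x\}$, a contradiction. □

These two lemmas will give convergence. They do not give finite length, because the auxiliary point $\tilde x$ is available only if the sequence diverges. For finite length we must show that $\bar x$ itself is integrable. We use four published results. Here $\mathcal E_m$ denotes the ring of $C^\infty$ germs at $0\in\mathbb R^m$.

**(A) Finite determinacy and versality** (Tougeron, Mather; see [2, sections 6 and 8]). Let $f(y,t)$ be a $C^\infty$ germ. Suppose that $0$ is stationary for $f(\cdot,0)$ and that the partial derivatives of $f(\cdot,0)$ generate an ideal of finite codimension in $\mathcal E_d$. Then a local $C^\infty$ change of coordinates $(y,t)\mapsto(\Phi(y,t),t)$, fixing $0$, turns $f$ into a polynomial in $y$ with coefficients that are $C^\infty$ in $t$.

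**(B) Malgrange's preparation theorem** [7, chapter IV]. Let $\mathcal A$ be a finitely generated $\mathcal E_n$-module with $\dim_{\mathbb R}\mathcal A/t\mathcal A<\infty$. Then $\mathcal A$ is finitely generated over the ring $\mathcal E_1$ of germs in $t$.

**(C) Regularity of roots.** Consider a monic polynomial in one variable whose coefficients are $C^\infty$ functions on a real interval. Its complex roots can be listed as continuous functions [11, chapter II, theorem 5.2]. Every continuous root is absolutely continuous on compact subintervals [19, theorem 1].

**(D) Semialgebraic families** [5], [24, chapter 4]. Consider subsets of a ball in $\mathbb R^m$ defined by one first-order formula in polynomial equalities and inequalities, with finitely many real parameters. There is a constant $C$, independent of the parameters, such that each set has at most $C$ connected components. Moreover, any two points of a component $X$ are joined in $X$ by a semialgebraic curve of length at most $C\operatorname{diam}X$. Consequently, for any polynomial $P$, the set $P(X)$ is an interval of length at most

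$$C\,\operatorname{diam}X\ \sup_X\|\nabla P\|. \tag{11}$$

**Lemma 3.3.** If $\bar x$ is of finite type and $f$ is $C^\infty$ near $\bar x$, then $\bar x$ is integrable.

*Proof.* By (8) and Nakayama's lemma, the partial derivatives of $f(\cdot,0)$ generate an ideal of $\mathcal E_d$ containing $\mathfrak m^\mu$. So (A) applies. Since integrability does not depend on the coordinates, we may assume that $\bar x=0$ and that $f(y,t)$ is a polynomial in $y$, of degree at most $D$, with $C^\infty$ coefficients. In this proof, $g$ is the gradient in these coordinates.

The letter $C$ denotes constants independent of $t$ and of the quantities $\eta$, $\xi$, $J$ introduced below. A *dyadic* number is an integer power of $2$.

*Part 1: points with small gradient lie near finitely many rectifiable curves.*

By (B), the module $\mathcal A=\mathcal E_n/(\partial_{y_1}f,\dots,\partial_{y_d}f)$ has a finite number $\kappa\ge1$ of generators over $\mathcal E_1$. Apply the Cayley–Hamilton theorem to multiplication by $y_i$. We obtain a monic polynomial $p_i(\cdot,t)$ of degree $\kappa$, with $C^\infty$ coefficients, such that $p_i(y_i,t)$ is zero in $\mathcal A$. Thus $|p_i(y_i,t)|\le C\|g(y,t)\|$ near $0$. With $\theta=1/\kappa\le1$, it follows that $y_i$ is within $C\|g(y,t)\|^\theta$ of a root of $p_i(\cdot,t)$.

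Choose a small closed ball $Y$ about $0\in\mathbb R^d$, and then a small compact interval $I$ about $0$. By lemma 3.1, we can arrange that $g\ne0$ on $\partial Y\times I$. Take the real parts of the roots, in all combinations over $i=1,\dots,d$. By (C), this gives absolutely continuous curves $c_1,\dots,c_m:I\to\mathbb R^d$ with

$$\min_j\|y-c_j(t)\|\le C\|g(y,t)\|^\theta\quad\text{on }Y\times I.$$

Define a finite measure on $I$ by $d\omega=(1+\sum_j\|c_j'(t)\|)\,dt$.

Let $X\subset Y\times I$ be connected, and let the interval $t(X)$ be its projection on $I$. Fix $t_0\in t(X)$. The $m$ closed balls with centers $(c_j(t_0),t_0)$ and radius $\omega(t(X))+C\sup_X\|g\|^\theta$ cover $X$. Connectedness gives

$$\operatorname{diam}X\le C\Bigl(\omega(t(X))+\sup_X\|g\|^\theta\Bigr). \tag{12}$$

*Part 2: each slice has boundedly many distinguished gradient sizes.*

For dyadic $\xi$, let $T(\xi)$ be the set of $t\in I$ for which the polynomial $\|g(\cdot,t)\|^2$ has a stationary point $y\in Y$ with

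$$\xi/4\le\|g(y,t)\|\le2\xi.$$

This set is compact. The polynomial has degree at most $2D$. By (D), its stationary set in $Y$ has at most $C$ components, and by (11) the polynomial is constant on each. A given number belongs to $[\xi/4,2\xi]$ for at most four dyadic $\xi$. Hence each $t$ lies in at most $C$ of the sets $T(\xi)$, and

$$\sum_{\xi\ \mathrm{dyadic}}\omega(T(\xi))\le C\,\omega(I)<\infty. \tag{13}$$

*Part 3: an estimate for near-critical values.*

Let $V(\eta)$ be the Lebesgue measure of $\{f(x):x\in Y\times I,\ \|g(x)\|\le\eta\}$. We claim that, for all sufficiently small dyadic $\eta$,

$$V(\eta)\le C\sum_{\xi\le2\eta}\xi\,\omega(T(\xi))+C\eta^{1+\theta/2}\log(1/\eta), \tag{14}$$

where the sum is over dyadic $\xi$.

Divide $I$ into at most $C\eta^{-\theta/2}$ closed intervals of length at most $\eta^{\theta/2}$, and let $J$ be one of them. Fix an integer $q\ge6/\theta$. Replace the coefficients of $f$ by their Taylor polynomials of degree $q$ at an endpoint of $J$. The resulting polynomial $P(y,t)$ has degree at most $D+q$. For small $\eta$ it satisfies

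$$|f-P|+\|g-\nabla P\|\le C\eta^3\le\eta^2/4\quad\text{on }Y\times J. \tag{15}$$

The set $T(\xi)$ may have infinitely many components, so we work with a semialgebraic subset of it. For dyadic $\xi\in(\eta^2,2\eta]$, let $T_P(\xi)$ consist of those $t\in J$ with the following property:

> For every polynomial map $Q:\mathbb R^d\to\mathbb R^n$ of degree at most $D$ with $\|Q-\nabla P(\cdot,t)\|\le\eta^2/4$ on $Y$, the function $\|Q\|^2$ has a stationary point $y\in Y$ with $\xi/4\le\|Q(y)\|\le2\xi$.

Taking $Q=g(\cdot,t)$ shows that $T_P(\xi)\subset T(\xi)\cap J$. Define

$$\begin{aligned}
X_\xi&=\{(y,t)\in Y\times T_P(\xi):\ \|\nabla P(y,t)\|\le\xi\},\\
X_*&=\{(y,t)\in Y\times J:\ \|\nabla P(y,t)\|\le\eta^2\},\\
S_t&=\{y\in Y:\ \|\nabla P(y,t)\|\le4\eta\}\qquad(t\in J).
\end{aligned}$$

Each of these sets is given by a fixed first-order formula. Its parameters are among the coefficients of $P$, the endpoints of $J$, and $\eta,\xi,t$. So (D) applies with a uniform constant. Since $g\ne0$ on $\partial Y\times I$, we have $S_t\subset\operatorname{int}Y$ for small $\eta$.

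Take $(y,t)\in Y\times J$ with $\|g(y,t)\|\le\eta$. Then $y\in S_t$. Let $Z$ be the component of $S_t$ containing $y$, and let $y'$ minimize $\|\nabla P(\cdot,t)\|$ on the compact set $Z$. The minimum value $\beta$ is at most $2\eta$.

On $Z\times\{t\}$ we have $\|g\|\le5\eta$, so (12) gives $\operatorname{diam}Z\le C\eta^\theta$. By (11) and (15),

$$|f(y,t)-P(y',t)|\le C\eta^{1+\theta}. \tag{16}$$

We show that $(y',t)$ belongs to $X_*$ or to some $X_\xi$. If $\beta\le\eta^2$, it belongs to $X_*$. Otherwise, choose the dyadic $\xi$ with $\xi/2<\beta\le\xi$. Then $\eta^2<\xi\le2\eta$. Given $Q$ as above, let $y''$ minimize $\|Q\|$ on $Z$. The value $\|Q(y'')\|$ differs from $\beta$ by at most $\eta^2/4$, so it lies in $[\xi/4,2\xi]$. Moreover,

$$\|\nabla P(y'',t)\|\le\beta+\eta^2/2<4\eta.$$

A small ball about $y''$ is therefore contained in $S_t$, and hence in $Z$. Thus $y''$ is an unconstrained local minimizer of $\|Q\|^2$. This proves $t\in T_P(\xi)$, and so $(y',t)\in X_\xi$.

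By (16), $f(y,t)$ is within $C\eta^{1+\theta}$ of one of the intervals $P(X)$, where $X$ is a component of $X_*$ or of some $X_\xi$. For a component of $X_*$, this interval has length at most $C\eta^2$ by (11). For a component $X$ of $X_\xi$, we have $t(X)\subset T(\xi)\cap J$ and $\|g\|\le2\xi$ on $X$. By (11) and (12), the length of $P(X)$ is at most

$$C\xi\,\omega(T(\xi)\cap J)+C\eta^{1+\theta}.$$

Each set has at most $C$ components, and there are at most $C\log(1/\eta)$ values of $\xi$. The contribution of $Y\times J$ to $V(\eta)$ is therefore at most

$$C\sum_{\xi\le2\eta}\xi\,\omega(T(\xi)\cap J)+C\eta^{1+\theta}\log(1/\eta).$$

Since $\omega$ has no atoms, summation over $J$ proves (14).

*Part 4: summation over the scales.*

Let (14) hold for dyadic $\eta\le\eta_0$, with $\eta_0$ dyadic. For each dyadic $\xi$, the sum of $\xi/\eta$ over dyadic $\eta\ge\xi/2$ equals $4$. Hence, by (13),

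$$\sum_{\eta\le\eta_0}\frac{V(\eta)}\eta\le C\sum_\xi\omega(T(\xi))+C\sum_{\eta\le\eta_0}\eta^{\theta/2}\log(1/\eta)<\infty.$$

Let $U$ be the interior of $Y\times I$. For $s\in[1/\eta,2/\eta]$, the set $\{\psi_U>s\}$ has measure at most $V(\eta)$. Therefore

$$\int_{\mathbb R}\psi_U=\int_0^\infty\operatorname{meas}\{\psi_U>s\}\,ds\le\frac{\operatorname{meas}f(U)}{\eta_0}+\sum_{\eta\le\eta_0}\frac{V(\eta)}\eta<\infty.\qquad\square$$

We can now prove the main result.

**Theorem 3.1.** Let $f$ be continuously differentiable and let $\Omega=\{x:f(x)\le f(x_0)\}$ be bounded. Run the global PSG algorithm with any memory $M$, any matrices $G_k$ and any user test. Unless it stops at a stationary point, the following hold.

(i) If some limit point $\bar x$ is of finite type, then $x_k\to\bar x$.

(ii) If, in addition, $f$ is $C^\infty$ near $\bar x$, then

$$\sum_k\|g_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty,\qquad\min_{j\le k}\|g_j\|=o(1/k).$$

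(iii) If the stationary points in $\Omega$ that are not of finite type form a totally disconnected set, for example a finite or countable set, then $\{x_k\}$ converges.

*Proof.* (i) By remark (i), there is a closed coordinate ball $B$ about $\bar x$ such that $f(\cdot,t)$ has multiplicity at most $\mu$ at $y$ for every $(y,t)\in B$. We may take $f$ to be $C^2$ near $B$. Lemma 3.1 and the bound $\|\nabla_yf\|\le C\|g\|$ give (9).

Suppose that $\Lambda\ne\{\bar x\}$. Since $\Lambda$ is compact and connected, the boundary bumping theorem [16, chapter V] gives a connected set $K\subset\Lambda\cap\operatorname{int}B$ with more than one point. By lemma 3.2, $K$ lies in a single slice. Its points are stationary for the restriction of $f$ to that slice, so they are isolated by lemma 3.1. This is a contradiction.

(ii) Lemma 3.3 and theorem 2.1 show that both series converge. The last assertion follows from

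$$\frac k2\min_{j\le k}\|g_j\|\le\sum_{j\ge k/2}\|g_j\|\to0.$$

(iii) If $\Lambda$ contains a point of finite type, apply (i). Otherwise $\Lambda$ is a connected subset of a totally disconnected set, and so it is a single point. □

Part (iii) contains [15, theorem 3.1(iii)], since no extra smoothness is required at the exceptional points.

## 4. Examples and sharpness

We describe problems whose stationary points are of finite type, and then show what can happen without this property.

### 4.1. Hessians of small nullity

Let $H$ be the Hessian at a stationary point $\bar x$. In each of the following cases, $\bar x$ is of finite type.

(a) *The function is $C^2$ and $H$ has nullity at most one.* Restrict $f$ to the hyperplane through $\bar x$ spanned by $n-1$ orthogonal eigenvectors with nonzero eigenvalues, and take $\mu=1$. This is the counterpart of the hypothesis in [9]. It covers every tridiagonal $H$ with nonzero subdiagonal entries.

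It also covers the discrete Poisson-type energies $\frac12x^TAx+\sum_i\phi_i(x_i)$ at stationary points where $H$ is positive semidefinite. Here $A$ is the five-point matrix of $-\Delta$ on a connected grid, and the $\phi_i$ are arbitrary $C^2$ functions. The least eigenvalue of $H$ is simple by the Perron–Frobenius theorem.

(b) *The function is $C^3$, $H$ has nullity two, and $D^3f(\bar x)[p,p,p]\ne0$ for some $p\in\ker H$.* Restrict $f$ to the points $\bar x+up+w$, with $u\in\mathbb R$ and $w\in\operatorname{range}H$. In $A_2$, the derivatives with respect to $w$ show that $\mathcal J$ contains $w_i\mathfrak m$ for every $i$. The derivative with respect to $u$ then gives $u^2\in\mathcal J$. Hence $\mathfrak m^2\subset\mathcal J$, and then $w_i\in\mathcal J$. The quotient is spanned by $1$ and $u$, so $\mu=2$ works.

(c) *The function is $C^\infty$, $H$ has nullity two, and the reduced function is not flat.* By the splitting lemma [2], there are coordinates $(u,w)\in\mathbb R^2\times\mathbb R^{n-2}$ in which

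$$f=f(\bar x)+h(u)+\sum_i\pm w_i^2. \tag{17}$$

The reduced function $h$ is called *flat* if its Taylor series at $0$ is zero. If it is not flat, it vanishes to a finite order $\ell\ge3$ along some line through $0$. Restricting $u$ to that line gives a hypersurface on which the multiplicity is at most $\ell-1$.

In particular, a stationary point of a $C^\infty$ function of two variables is of finite type as soon as one derivative of positive order is nonzero there.

### 4.2. Problems without the KL inequality

Let $D\ge2$ be even and consider

$$f(y,t)=\sum_{i=1}^{n-1}y_i^D+\sum_{|\nu|<D}a_\nu(t)\,y^\nu,$$

where the $a_\nu$ are arbitrary $C^\infty$ functions. Fix $t$. Modulo the derivatives $\partial_{y_i}f$, each power $y_i^{D-1}$ equals a polynomial of lower degree. The quotient of $\mathbb R[y]$ by these derivatives is therefore spanned by the monomials with all exponents at most $D-2$. Each algebra $A_\mu/\mathcal J$ is a quotient of this one. So every stationary point is of finite type, with $\mu=(D-1)^{n-1}$, and every PSG run with bounded level set has finite length.

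For a specific instance, take $f=\sum_iy_i^4+a(t)$, where $a\ge0$ is smooth and coercive, with zero set

$$\{0\}\cup\bigcup_{j\ge1}\Bigl[\frac1{2j+1},\frac1{2j}\Bigr].$$

The stationary set contains infinitely many segments, so [15, theorem 3.1(iii)] does not apply. The Hessian at the origin is zero, so the nullity condition of [9] fails. Each gap between consecutive intervals contains a stationary point with positive value, so the KL inequality fails at the origin.

### 4.3. Sharpness

The next construction adapts the classical spiral examples [1,18] to the algorithm and to a prescribed Taylor series.

**Proposition 4.1.** Let $f_0$ be $C^\infty$ near $\bar x$. Suppose that on some two-dimensional $C^\infty$ surface through $\bar x$ we have $\|\nabla f_0(x)\|=O(\|x-\bar x\|^N)$ for every $N$. Fix any admissible parameters of the algorithm. Then there is a coercive $f\in C^\infty(\mathbb R^n)$, with the same Taylor series as $f_0$ at $\bar x$, on which some PSG run has $\bar x$ as a limit point and does not converge. The matrices $G_k$ can be taken symmetric positive definite.

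*Proof.* Assume $f_0(\bar x)=0$. Choose a chart $\Psi(u,w)$, with $u\in\mathbb R^2$, such that $\Psi(0)=\bar x$, the matrix $D\Psi(0)$ is orthogonal, and the surface is $\{w=0\}$. Put $\tilde f=f_0\circ\Psi$.

Let $\Gamma$ be a circle of small radius $r_0$ through $u=0$, and let $(r,\phi)$ be polar coordinates about its center. Define $h=0$ for $r\le r_0$, and

$$h=e^{-s}\bigl(1+\sin(s-\phi)\bigr),\qquad s=\frac1{r-r_0},\qquad\text{for }r>r_0.$$

This function is $C^\infty$ and flat along $\Gamma$. In the chart, set

$$f(\Psi(u,w))=\tilde f(u,w)-\tilde f(u,0)-w^T\nabla_w\tilde f(u,0)+h(u).$$

The last three terms are flat at $0$, so the Taylor series is unchanged. On $\{w=0\}$, the function $f\circ\Psi$ equals $h$ and has gradient $(\nabla h,0)$.

Let $u(s)$ be the spiral $r=r_0+1/s$, $\phi=s$. Along it,

$$h=e^{-s},\qquad\partial_rh=0,\qquad\partial_\phi h=-e^{-s}.$$

The angle between $-\nabla h$ and $u'(s)$ therefore tends to zero as $s\to\infty$.

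Put $\chi(s)=\Psi(u(s),0)$. If $r_0$ is small, $D\Psi$ is nearly orthogonal near $\Gamma\times\{0\}$. We can thus fix $r_0$ so that the cosine of the angle between $-g(\chi(s))$ and $\chi'(s)$ exceeds $(1+\varepsilon)/2$ for large $s$. For such $s$, we have $f(\chi(s))=e^{-s}$, the quantities $e^s\|g(\chi(s))\|$ and $\|\chi'(s)\|$ lie between positive constants, and $\chi''$ is bounded.

Let the user test always succeed. Suppose that $k\ge1$ and $x_k=\chi(s_k)$ with $s_k$ large. The first trial step $\lambda=1/\alpha_k\in[\lambda_{\min},\lambda_{\max}]$ is known before $G_k$ is chosen. Let $\Delta_k>0$ be the least number with

$$\|\chi(s_k+\Delta_k)-x_k\|=\lambda\|g_k\|.$$

It exists, and $e^{s_k}\Delta_k$ lies between positive constants. Put $s_{k+1}=s_k+\Delta_k$ and $z_k=(\chi(s_{k+1})-x_k)/\lambda$.

Then $\|z_k\|=\|g_k\|$ and $\lambda z_k=\Delta_k\chi'(s_k)+O(\Delta_k^2)$, so $z_k$ passes test (3). Both $\lambda z_k^Tg_k$ and $f(\chi(s_{k+1}))-f(x_k)$ have the form $-\Delta_ke^{-s_k}(1+O(\Delta_k))$. Since $\gamma<1$, the first trial step passes test (2), and $x_{k+1}=\chi(s_{k+1})$. The symmetric positive definite matrix

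$$G_k=I-\frac{z_kz_k^T}{\|z_k\|^2}-\frac{g_kg_k^T}{z_k^Tg_k}$$

satisfies $G_kz_k=-g_k$.

To start the induction, fix a large $s_1$ and a point $x_0$ away from the chart. Keeping $f$ unchanged near the closure of $\chi([s_1,\infty))$, extend it to a coercive $C^\infty$ function with $g(x_0)=\alpha_0(x_0-\chi(s_1))$. Make $f(x_0)$ so large that the first trial step is accepted. Then $x_1=\chi(s_1)$.

Finally, $s_k\to\infty$ and $\Delta_k\to0$. Hence $\Lambda$ is the closed curve $\Psi(\Gamma\times\{0\})$, which contains $\bar x$. □

**Corollary 4.1.** Let $f_0$ be $C^\infty$ near a stationary point $\bar x$ at which its Hessian has nullity at most two. The following are equivalent.

(i) The point $\bar x$ is of finite type for $f_0$.

(ii) For every $f\in C^\infty(\mathbb R^n)$ with the same Taylor series at $\bar x$, every infinite PSG run that has a bounded level set and has $\bar x$ as a limit point converges.

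*Proof.* Finite type depends only on the Taylor series, so theorem 3.1 shows that (i) implies (ii). If (i) fails, cases (a) and (c) show that the nullity is two and that $h$ in (17) is flat. Proposition 4.1 then applies to the surface $\{w=0\}$, and (ii) fails. □

## 5. Final remarks

With a bounded level set, the robust PSG algorithm converges as soon as one limit point has finite multiplicity on one hypersurface. Lemma 3.3 concerns the function alone, so it also applies to the gradient flow. Along a nonconstant trajectory, arc length is $-df/\|g\|$, and the length traveled in $U$ is at most $\int\psi_U$.

Two questions are not settled here. We prove finite length for $C^\infty$ functions and do not know the least smoothness that suffices. For Hessians of nullity three or more, theorem 3.1 and proposition 4.1 do not decide every Taylor series, and we do not claim that finite type is necessary there.
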